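# The Escape Path of Homogeneous Neural Networks Without a Second-Order Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Haupt showed that gradient flow on a homogeneous neural network, started at a small scale $\delta$, leaves the origin along a limiting path. Their theorem requires the early direction of the weights to be a nondegenerate maximizer of the neural correlation function. This paper replaces that requirement with a sharp threshold, which admits degenerate maximizers and a range of strict saddles. For twice continuously differentiable definable networks, the limiting path then exists for almost every initial direction along which the correlation becomes positive, on every data set. We also determine the order of the error. For an $L$-homogeneous network with normalized curvature $\kappa>0$, the known exponent $\kappa/(\kappa+2L)$ improves to $\kappa$, with a matching lower bound. Finally, for ReLU networks of any depth, we prove that a regular local maximizer determines the initial segment of the path, and that its sparsity structure survives the escape.

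## 1. Introduction

A homogeneous neural network trained from small weights spends a long time near the origin. During this time its weights align with a Karush–Kuhn–Tucker (KKT) point $w_*$ of the *Neural Correlation Function* (NCF) on the unit sphere (Kumar and Haupt, 2024, 2025a). The main theorems of Kumar and Haupt (2025b) describe what follows. If $w_*$ is a positive KKT point with a strict second-order gap, then the time-shifted trajectory converges, as $\delta\to0$, to a path $p$ determined by $w_*$. This path identifies the first saddle point of training.

Two examples show what those theorems leave open.

- For the loss $(w_1^2-4)^2+(w_2^2-1)^2$, which is solved explicitly in that paper, the distance to the limiting path has order $\delta^{3/4}$. The general bound gives only $\delta^{3/19}$.
- The NCF $w_1^4+2w_1^2w_2^2$ has a global maximizer at $(1,0)$ that attracts an open half of the circle. It has no second-order gap, so the theorems do not apply. The same happens whenever a continuous symmetry moves $w_*$.

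**Our contributions.** Let $L$ be the order of homogeneity and $\kappa$ the normalized curvature at $w_*$, defined in Section 2. The earlier hypothesis is $\kappa>0$.

- **A sharp condition for the escape path.** Theorem 2 proves convergence to $p$, with an explicit time shift, whenever $\kappa>-L$. Proposition 5 gives a counterexample for every $\kappa\le-L$. This answers the question on first-order KKT points raised by Kumar and Haupt (2025b). For $C^2$ networks, Theorem 3 removes the curvature hypothesis outside a null set of initial directions.
- **The exact rate.** Theorem 9 raises the exponent from $\kappa/(\kappa+2L)$ to $\kappa$, and shows that no time shift does better. It also gives two-sided bounds in degenerate cases. In the second example the error has order $(\ln(1/\delta))^{-1/2}$.
- **Deep ReLU networks.** Theorem 13 extends the escape path and the preservation of sparsity to ReLU networks at regular local maximizers. Kumar and Haupt (2025b) observed this preservation experimentally.

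As in that work, we treat only positive KKT points and stop at the first saddle point. The ReLU result carries no rate, and it gives a unique path only up to a fixed positive norm.

### 1.1 Related Works

Li et al. (2021) obtain a limiting path for smooth flows whose linearization at the origin has a simple, positive top eigenvalue. In our setting this requires $L=2$, and their exponent is $\kappa/(1+\kappa)$. Jacot et al. (2021) obtain the first path of deep linear networks, up to rotation, by matching fast escape paths of the loss with those of its leading Taylor term. Our comparison with the NCF flow is in the same spirit, but it needs only a local condition at $w_*$. Kumar and Haupt (2025c) study later saddle points, and still use the second-order hypothesis for the first escape.

Other results concern particular models, such as diagonal linear networks (Zhao et al., 2026) and two-layer ReLU networks on orthogonal data (Boursier et al., 2022; Town et al., 2026). Rawal and DeWeese (2026) estimate escape times for smooth activations. Bantzis et al. (2025) analyze the optimal escape directions of deep ReLU networks before the escape.

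Several of our tools are classical. Polar coordinates are standard at degenerate critical points (see, e.g., Choi and Hung, 2023). In these coordinates $p$ is a strong unstable manifold (Hirsch et al., 1977). Lemma 14 adapts asymptotic integration (Hartman, 1964) and the avoidance of strict saddles (Lee et al., 2019). The ReLU proof uses Łojasiewicz's length argument and a sharpness condition modeled on Lewis (2002).

### 1.2 Organization

Section 2 gives the setup. Section 3 contains the results for networks with locally Lipschitz gradients, and Section 4 treats feed-forward networks, including ReLU. Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Preliminaries and Problem Setup

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that do not depend on $\delta$ and may change from line to line.

**Homogeneous neural networks.** Fix training data $(x_i,y_i)_{i=1}^n$. For weights $w\in\mathbb R^k$, $k\ge2$, let $\mathcal H(w)\in\mathbb R^n$ be the vector of outputs $\mathcal H_i(w)=\mathcal H(x_i;w)$, and let $\mathcal J(w)$ be its Jacobian.

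**Assumption 1.** For some $L\ge2$, $\mathcal H(cw)=c^L\mathcal H(w)$ for all $c\ge0$. The Jacobian $\mathcal J$ is locally Lipschitz.

The Lipschitz condition is dropped in Section 4.1.

**Training setup.** The training loss is $\mathcal L(w)=\sum_i\ell(\mathcal H_i(w),y_i)$.

**Assumption 2.** Each $\ell(\cdot,y_i)$ is bounded below and has a locally Lipschitz derivative.

Put $z_i(w)=-\ell'(\mathcal H_i(w),y_i)$. Gradient flow is
$$\dot w=-\nabla\mathcal L(w)=\mathcal J(w)^\top z(w),\tag{1}$$
and $\psi(t,w(0))$ denotes its solution. The lower bound on $\ell$ serves only to exclude blow-up, through
$$\|w(t)-w(0)\|^2\le t\,\big(\mathcal L(w(0))-\inf\mathcal L\big).\tag{2}$$

**The NCF and its flow.** Let $\tilde y=z(0)$. The NCF is $\mathcal N(w)=\tilde y^\top\mathcal H(w)$, and $\phi(t,u(0))$ denotes the maximal solution of $\dot u=\nabla\mathcal N(u)$. A unit vector $w_*$ is a *positive KKT point* if
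$$\mathcal N_*:=\mathcal N(w_*)>0\quad\text{and}\quad\nabla\mathcal N(w_*)=L\mathcal N_*w_*.$$
Its *stable set* $\mathcal S(w_*)$ consists of the unit vectors $w_0$ for which the direction of $\phi(t,w_0)$ converges to $w_*$.

The direction of $\phi$ follows a time change of the gradient ascent flow of $\mathcal N$ on the sphere. Its norm satisfies $\frac d{dt}\|\phi\|=L\|\phi\|^{L-1}\mathcal N(\phi/\|\phi\|)$. Thus $\|\phi\|\to\infty$ when $w_0\in\mathcal S(w_*)$, in finite time if $L>2$.

**Lemma 1** (Kumar and Haupt, 2024, 2025a). *Suppose also that $\mathcal H$ is definable in an o-minimal structure containing the exponential. Then $\phi(t,w_0)$ either tends to the origin or converges in direction to a KKT point with $\mathcal N\ge0$.*

Let $\Omega$ be the set of unit vectors $w_0$ with $\mathcal N(\phi(t,w_0))>0$ for some $t\ge0$. The quantity $\mathcal N(\phi/\|\phi\|)$ is nondecreasing. Hence, in the setting of Lemma 1, $\Omega$ is the union of the stable sets of all positive KKT points.

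**Normalized curvature.** Fix a positive KKT point $w_*$, and let $\Pi$ be the projection onto its orthogonal complement. For small $v\perp w_*$, define
$$\theta(v)=v+\sqrt{1-\|v\|^2}\,w_*,\qquad a_0(v)=\frac1{L\mathcal N(\theta(v))},\qquad f_0(v)=a_0(v)\,\Pi\nabla\mathcal N(\theta(v))-v.$$
Write $u=e^s\theta(v)$, and let primes denote derivatives in $s$. The NCF flow becomes
$$v'=f_0(v),\qquad t'=e^{(2-L)s}a_0(v),\tag{3}$$
with $f_0(0)=0$. The *normalized curvature* at $w_*$ is
$$\kappa=-\limsup_{v,\tilde v\to0,\ v\ne\tilde v}\frac{(f_0(v)-f_0(\tilde v))^\top(v-\tilde v)}{\|v-\tilde v\|^2}.$$

If $\mathcal N$ is $C^2$ near $w_*$, then $Df_0(0)=-\Lambda$, where
$$\Lambda=I-\frac{\Pi\nabla^2\mathcal N(w_*)\Pi}{L\mathcal N_*}\quad\text{on the range of }\Pi,$$
and $\kappa$ is the smallest eigenvalue of $\Lambda$. In that case every local maximizer has $\kappa\ge0$. The gap $\Delta$ of Kumar and Haupt (2025b) is at most $L\mathcal N_*\kappa$, so their exponent $\Delta/(\Delta+2L^2\mathcal N_*)$ is at most $\kappa/(\kappa+2L)$.

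## 3. Gradient Flow Dynamics Beyond the Origin

### 3.1 The Escape Path

For $w_0\in\mathcal S(w_*)$, define $T_\delta$ from the NCF flow $\phi(t,\delta w_0)$. If $L=2$, it is the time at which this flow reaches norm one. If $L>2$, it is the blow-up time, which equals $\delta^{2-L}$ times the blow-up time of $\phi(t,w_0)$.

**Theorem 2.** *Let $w_*$ be a positive KKT point with $\kappa>-L$.*

*(i) Up to time translation, there is exactly one nonzero solution $p$ of (1) such that*
$$p(t)\to0\quad\text{and}\quad \frac{p(t)}{\|p(t)\|}-w_*=O(\|p(t)\|^L)\qquad\text{as }t\to-\infty.$$
*It satisfies $\mathcal L(p(t))<\mathcal L(0)$ for all $t$.*

*(ii) The time origin of $p$ can be fixed so that, for every $w_0\in\mathcal S(w_*)$ and every $T\in\mathbb R$,*
$$\lim_{\delta\to0}\ \sup_{-T_\delta\le t\le T}\|\psi(t+T_\delta,\delta w_0)-p(t)\|=0.$$

For $w_0=w_*$, the shift is $\ln(1/\delta)/(2\mathcal N_*)$ if $L=2$ and $\delta^{2-L}/(L(L-2)\mathcal N_*)$ if $L>2$. So $p$ is the path defined by Kumar and Haupt (2025b).

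The threshold comes from comparing two growth rates. At norm $r$, the loss perturbs the direction of the NCF flow by $O(r^L)$. By the time the norm is of order one, this perturbation has been multiplied by about $r^{\kappa}$. Early perturbations are therefore forgotten when $L+\kappa>0$.

For smooth networks, the hypothesis holds almost automatically.

**Theorem 3.** *Suppose $\mathcal H$ is definable as in Lemma 1, and $\mathcal N$ is $C^2$ away from the origin. Then almost every $w_0\in\Omega$ lies in the stable set of a positive KKT point with $\kappa\ge0$. Hence Theorem 2 applies to almost every $w_0\in\Omega$.*

No assumption is made on the data, and the KKT points need not be isolated. The description of the first saddle point follows.

**Corollary 4.** *In the setting of Theorem 2, suppose $p(t)\to p^*$ as $t\to\infty$. For every $\eta>0$ there is a $T$ such that $\|\psi(T+T_\delta,\delta w_0)-p^*\|\le\eta$ for all small $\delta$.*

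Indeed, choose $T$ with $\|p(T)-p^*\|\le\eta/2$ and apply Theorem 2. The next result shows that the hypotheses of both theorems are needed.

**Proposition 5.** *(i) For every integer $L\ge2$ and every $\kappa\le-L$, there is a polynomial $L$-homogeneous network with square loss that has the following property. It has a positive KKT point $w_*$ of curvature $\kappa$ for which $p(t)=\lim_{\delta\to0}\psi(t+T_\delta,\delta w_*)$ exists, but for some $w_0\in\mathcal S(w_*)$,*
$$\liminf_{\delta\to0}\ \inf_{t\ge0}\|\psi(t,\delta w_0)-p(0)\|>0.$$

*(ii) There is a semialgebraic network satisfying Assumption 1, with square loss and a positive KKT point $w_*$, such that $\mathcal S(w_*)$ has nonempty interior but no solution of (1) leaves the origin in the direction $w_*$.*

#### 3.1.1 Proof of Theorem 2

We use three lemmata, proved in Appendix B. Throughout, fix $\mu$ with $-\kappa<\mu<L$. The first lemma writes gradient flow as a perturbation of (3).

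**Lemma 6.** *Take $\epsilon>0$ small enough, and then $\bar s<0$ negative enough. In the region $\{e^s\theta(v):s\le\bar s,\ \|v\|\le\epsilon\}$, the variable $s$ increases strictly along (1), and*
$$v'=f(s,v),\qquad t'=e^{(2-L)s}a(s,v).\tag{4}$$
*As functions of $v$, both $f-f_0$ and $a-a_0$ have supremum norm and Lipschitz constant $O(e^{Ls})$. If $v$ solves (4) and $\tilde v$ is any $C^1$ curve, both in the $\epsilon$-ball on $[s_0,s]$ with $s\le\bar s$, then*
$$\|v(s)-\tilde v(s)\|\le e^{\mu(s-s_0)}\|v(s_0)-\tilde v(s_0)\|+\int_{s_0}^se^{\mu(s-u)}\|\tilde v'(u)-f(u,\tilde v(u))\|\,du.\tag{5}$$

We lower $\bar s$ when needed, always independently of $\delta$. The second lemma constructs the limiting curve.

**Lemma 7.** *The equation $v'=f(s,v)$ has exactly one solution $\pi$ with $\pi(s)=O(e^{Ls})$ as $s\to-\infty$.*

Now let $w_0\in\mathcal S(w_*)$, and let $\xi(\tau)$ be the coordinate $v$ of $\phi(\cdot,w_0)$ when its norm is $e^\tau$. Choose $\tau_1>0$ such that $\xi$ is defined and $\|\xi\|\le\epsilon/4$ on $[\tau_1,\infty)$. Set
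$$s_1=\tau_1+\ln\delta,\qquad\xi_\delta(s)=\xi(s-\ln\delta).$$
Thus $\xi_\delta$ describes the NCF flow from $\delta w_0$, and $\xi_\delta(s)\to0$ as $\delta\to0$ for each fixed $s$. Put $s_+=0$ if $L=2$ and $s_+=\infty$ if $L>2$.

**Lemma 8.** *For small $\delta$, the trajectory $\psi(\cdot,\delta w_0)$ stays $O(\delta)$ until a time $t_\delta(s_1)$. It then follows a solution $(v_\delta,t_\delta)$ of (4) on $[s_1,\bar s]$, with*
$$\|v_\delta(s)-\xi_\delta(s)\|\le Ce^{Ls},\qquad t_\delta(s_1)=T_\delta-\int_{s_1}^{s_+}e^{(2-L)u}a_0(\xi_\delta(u))\,du+O(\delta^2).$$

**Proof of Theorem 2.** Define
$$t_p(s)=-\int_s^{s_+}e^{(2-L)u}a_0(0)\,du+\int_{-\infty}^se^{(2-L)u}\big[a(u,\pi(u))-a_0(0)\big]du.$$
The second integrand is $O(e^{2u})$. Hence $(\pi,t_p)$ solves (4), and $t_p(s)\to-\infty$ as $s\to-\infty$. Set $p(t_p(s))=e^s\theta(\pi(s))$, and continue $p$ forward by (1).

Any other solution as in (i) lies in the region of Lemma 6 for very negative times. By Lemma 7 it shares a point with $p$, so it is a translate of $p$. Since $p$ is not constant, the loss decreases strictly along it, starting from $\mathcal L(0)$. This proves (i).

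For fixed $s_0<s\le\bar s$, inequality (5) and Lemma 8 give
$$\|v_\delta(s)-\pi(s)\|\le e^{\mu(s-s_0)}\big(\|\xi_\delta(s_0)\|+Ce^{Ls_0}\big).$$
Let $\delta\to0$ and then $s_0\to-\infty$. Because $\mu<L$, we obtain $v_\delta(s)\to\pi(s)$.

Next, integrating $t_\delta'$ from $s_1$ gives
$$t_\delta(s)-T_\delta=-\int_s^{s_+}e^{(2-L)u}a_0(\xi_\delta)\,du+\int_{s_1}^se^{(2-L)u}\big[a(u,v_\delta)-a_0(\xi_\delta)\big]du+O(\delta^2).$$
The two integrands are bounded by $Ce^{(2-L)u}$ and $Ce^{2u}$. Dominated convergence yields $t_\delta(s)-T_\delta\to t_p(s)$.

So both the position and the shifted time at norm $e^s$ converge to those of $p$. Continuous dependence on initial conditions gives uniform convergence on compact time intervals. Finally, before reaching norm $e^s$ both curves have norm at most $e^s$, and $s$ can be arbitrarily negative. This proves (ii). ∎

### 3.2 The Rate of Convergence

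Fix $T\ge0$. We measure the error after the best possible time shift:
$$\mathcal E(\delta)=\inf_{T'\ge T}\ \max_{|t|\le T}\|\psi(t+T',\delta w_0)-p(t)\|.$$
We compare it with $A(\delta)=\|\xi(\ln(1/\delta))\|$. This is the sine of the angle between $w_*$ and $\phi(\cdot,w_0)$ when the latter has norm $1/\delta$.

**Theorem 9.** *In the setting of Theorem 2, let $w_0\in\mathcal S(w_*)\setminus\{w_*\}$.*

*(i) If $\kappa>0$, then $\mathcal E(\delta)=O(\delta^\beta)$ for every $\beta<\kappa$.*

*Suppose further that $\nabla^2\mathcal N$ exists and is Hölder continuous near $w_*$, with exponent $h\in(0,1]$.*

*(ii) There is an eigenvalue $\nu\ge0$ of $\Lambda$ with $A(\delta)=\delta^{\nu+o(1)}$. If $\nu<\kappa+hL$, then*
$$cA(\delta)\le\mathcal E(\delta)\le CA(\delta)\quad\text{for all small }\delta.$$
*Otherwise $\mathcal E(\delta)=O(\delta^\beta)$ for every $\beta<\kappa+hL$.*

*(iii) If $\kappa>0$, then $\mathcal E(\delta)=O(\delta^\kappa)$. Moreover, $\mathcal E(\delta)=\Theta(\delta^\kappa)$ for almost every $w_0\in\mathcal S(w_*)$.*

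The proof attains the upper bounds with a shift $T'=T_\delta+o(1)$. For a semialgebraic NCF that is $C^2$ near $w_*$, the Hölder condition is automatic, since continuous semialgebraic functions are locally Hölder.

**Example 1.** The first example of the introduction has $\mathcal N=8w_1^2+2w_2^2$ and $\kappa=3/4$, so Theorem 9 recovers its exact order. The second has $L=4$, $\kappa=\nu=0$ and $f_0(v)=-v^3/(1+v^2)$. Thus $|\xi(\tau)|\sim(2\tau)^{-1/2}$, and
$$\mathcal E(\delta)=\Theta\big((\ln(1/\delta))^{-1/2}\big).$$
In particular, no polynomial rate holds in the generality of Theorem 3.

## 4. Implications for Feed-Forward Neural Networks

Consider a network of depth $K\ge2$,
$$\mathcal H(x;w)=W_K\sigma(W_{K-1}\cdots\sigma(W_1x)\cdots).$$
Call a hidden neuron *dead* if all its incoming and outgoing weights vanish in $w_*$, and *live* otherwise. Let $D$ be the coordinate subspace of all weights that enter or leave a dead neuron. Write $w_D$ for the projection of $w$ onto $D$.

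The activations $\sigma(x)=x^q$ with integer $q\ge1$, and $\sigma(x)=\max(x,\alpha x)^q$ with integer $q\ge3$, satisfy the hypotheses of Theorem 3. For monomial activations with $\mathcal N\not\equiv0$, the set $\Omega$ covers at least half of the sphere, because $\mathcal N$ is a polynomial that is odd in $W_K$.

**Corollary 10.** *For a feed-forward network with one of these activations, or with $\max(x,\alpha x)^2$, assume the setting of Theorem 2. Then $p_D\equiv0$. Hence, for every $T$, $\psi(t,\delta w_0)_D\to0$ uniformly on $[0,T_\delta+T]$.*

**Proof.** A neuron whose incoming and outgoing weights start at zero keeps them at zero (Kumar and Haupt, 2025b, Section 4). So $\psi(t,\delta w_*)_D=0$. Apply Theorem 2 first with $w_0=w_*$ and then with general $w_0$. ∎

### 4.1 ReLU Networks

Now let $\sigma(x)=\max(x,0)$, so that $L=K$. For diagonal matrices $S=(S_1,\dots,S_{L-1})$ with entries in $[0,1]$, called *gates*, put
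$$P_{i,S}(w)=W_LS_{L-1}W_{L-1}\cdots S_1W_1x_i.$$
The gates are *admissible* at $(w,x_i)$ if they equal $1$ at positive preactivations and $0$ at negative ones. In that case $\mathcal H_i(w)=P_{i,S}(w)$.

Let $\mathcal D_i(w)$ be the convex hull of the gradients $\nabla P_{i,S}(w)$ over admissible $S$. A *gradient flow* is an absolutely continuous solution of
$$\dot w\in\sum_iz_i(w)\,\mathcal D_i(w).\tag{6}$$
This includes every Clarke subgradient flow. NCF flows are defined in the same way, with $\tilde y$ in place of $z(w)$. Solutions may not be unique, so $w_0\in\mathcal S(w_*)$ now means that every maximal NCF flow from $w_0$ converges in direction to $w_*$.

Write $w_*=(\overline W_1,\dots,\overline W_L)$. Let $B$ be the space of perturbations of the live rows of $W_1$ in which row $j$ lies in
$$\operatorname{span}\{x_i:\overline W_1[j,:]\,x_i=0\}.$$
Put $M=(B\oplus D)^\perp$. The three spaces are mutually orthogonal, and $w_*\in M$.

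**Definition 11.** A local maximizer $w_*$ of $\mathcal N$ on the sphere, with $\mathcal N_*>0$, is *regular* if the following hold.

- (R1) For each $i$, either $\sigma(\overline W_1x_i)=0$, or all live neurons beyond the first hidden layer have nonzero preactivation at $(w_*,x_i)$.
- (R2) $\mathcal N(w_*+b)\le\mathcal N_*-c\|b\|$ for all small $b\in B$.

The definition allows dead neurons, inputs on first-layer kinks, and a continuum of maximizers. It also covers the rank-one structure that Kumar and Haupt (2025a) observe in early training.

**Proposition 12.** *Fix the labels. For almost every choice of inputs $(x_1,\dots,x_n)$, every positive local maximizer of the form*
$$w_*=L^{-1/2}\big(a_1u^\top,\ a_2a_1^\top,\ \dots,\ a_{L-1}a_{L-2}^\top,\ \pm a_{L-1}^\top\big),\tag{7}$$
*with unit vectors $u$ and $a_l\ge0$, is regular.*

**Theorem 13.** *Let $w_*$ be a regular local maximizer for a ReLU network. There are $r_0>0$ and a curve $p:(-\infty,0]\to M$ with the following property. Let $w_0\in\mathcal S(w_*)$, and let $w_\delta$ be any gradient flow from $\delta w_0$. For small $\delta$, there is a first time $\widehat T_\delta$ at which $\|w_\delta\|=r_0$. Moreover, as $\delta\to0$:*

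*(i) We have*
$$\sup_{-\widehat T_\delta\le t\le0}\|w_\delta(t+\widehat T_\delta)-p(t)\|\to0.$$
*Every sequence $\delta\to0$ has a subsequence along which $w_\delta(\cdot+\widehat T_\delta)$ converges, locally uniformly on $\mathbb R$, to a gradient flow extending $p$.*

*(ii) For every $T$, $w_\delta(t)_D\to0$ uniformly on $[0,\widehat T_\delta+T]$.*

By (i), the whole family converges for as long as $p$ has a unique continuation. Part (ii) needs no uniqueness. Appendix D exhibits an open set of initial directions satisfying the hypotheses, at every depth and width.

## 5. Conclusion and Future Directions

The escape path of a homogeneous network is determined by its early direction whenever $\kappa>-L$, and this threshold is sharp. For smooth definable networks it covers almost every initial direction that reaches positive correlation. In the nondegenerate case the optimal error exponent is $\kappa$. Allowing $\kappa=0$ is also what makes the ReLU result possible, since maximizers such as (7) typically come in continuous families.

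Three questions remain open. The first is the behavior of initial directions outside $\Omega$. The second is whether NCF flows of deep ReLU networks typically select a regular maximizer. The third is the dynamics past the first saddle point.

## Appendix

**Organization of the Appendix.** Appendix A studies the NCF flow near a KKT point. Appendices B and C contain the proofs omitted from Sections 3 and 4. Appendix D contains the counterexamples and a ReLU example.

## A. Key Lemma

**Lemma 14.** *Let $\mathcal N$ be $C^2$ near a positive KKT point $w_*$.*

*(i) If $\xi\not\equiv0$ solves $\xi'=f_0(\xi)$ and tends to $0$, then $(\ln\|\xi\|)'\to-\nu$ for an eigenvalue $\nu\ge0$ of $\Lambda$.*

*(ii) If moreover $\nu=\kappa>0$ and $\nabla^2\mathcal N$ is $h$-Hölder, then $\|\xi(\tau)\|=\Theta(e^{-\kappa\tau})$.*

*(iii) There is an open ball $U$ around $0$ with the following properties. If $\kappa<0$, the initial points of solutions that stay in $U$ form a null set. If $\kappa>0$, the same holds for solutions that stay in $U$ and tend to $0$ with $\nu>\kappa$.*

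**Proof.** (i) We have $\xi'=-\Lambda\xi+o(\|\xi\|)$. Put $b=\xi/\|\xi\|$ and $R=b^\top\Lambda b$. Then $(\ln\|\xi\|)'=-R+o(1)$, and
$$R'=-2\|(\Lambda-R)b\|^2+o(1)\le-2\operatorname{dist}(R,\operatorname{spec}\Lambda)^2+o(1).$$
So $R$ eventually crosses any given level outside the spectrum only downward, and therefore converges. The same inequality forces its limit $\nu$ to be an eigenvalue. Since $\xi\to0$, we have $\nu\ge0$.

(ii) Let $P$ be the projection onto the eigenspace of the smallest eigenvalue $\kappa$. Since $R\to\kappa$, we have $\|P\xi\|/\|\xi\|\to1$. Hence $(\ln\|P\xi\|)'=-\kappa+O(\|\xi\|^h)$. The last term is integrable by (i).

(iii) Let $Q=I-P$, and let $\kappa_2$ be the next distinct eigenvalue, or $\infty$ if there is none. Choose $\eta>0$ with $\kappa+4\eta<\kappa_2$, and also $\kappa+2\eta<0$ if $\kappa<0$. Choose $U$ so that $\|Df_0+\Lambda\|\le\eta$ on it. Let $Z$ be the set of initial points whose solutions stay in $U$ and are $o(e^{-(\kappa+2\eta)\tau})$. In both cases $Z$ contains the set in the statement.

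Let $\zeta\neq0$ be the difference of two solutions starting in $Z$. Whenever $\|P\zeta\|\ge\|Q\zeta\|$, we have
$$(\ln\|P\zeta\|)'\ge-\kappa-2\eta.$$
When the two norms are equal, we also have $(\ln\|Q\zeta\|)'\le-\kappa_2+2\eta$. So the inequality $\|P\zeta\|\ge\|Q\zeta\|$ persists once it holds, and the displayed bound then contradicts the definition of $Z$.

Therefore $\|P\zeta(0)\|<\|Q\zeta(0)\|$ for all such pairs. This places $Z$ in a Lipschitz graph over the proper subspace $\ker P$, so $Z$ is null. ∎

## B. Proofs Omitted from Section 3

**Proof of Lemma 6.** Write $w=e^s\theta$ with $\theta=\theta(v)$, and let $z=z(w)$. By homogeneity and Euler's identity,
$$\dot s=Le^{(L-2)s}z^\top\mathcal H(\theta),\qquad\dot v=e^{(L-2)s}\,\Pi\mathcal J(\theta)^\top z-\dot s\,v.$$
Put $\zeta=z-\tilde y$. Since $\mathcal H(w)=e^{Ls}\mathcal H(\theta)$, the function $\zeta$ has supremum norm and Lipschitz constant $O(e^{Ls})$ in $v$. In particular $\dot s>0$ in the stated region.

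This gives (4), with $a=1/(Lz^\top\mathcal H)$ and $f=a\,\Pi\mathcal J^\top z-v$, where $\mathcal H,\mathcal J,\mathcal N$ are evaluated at $\theta$. Subtracting,
$$a-a_0=-\frac{\zeta^\top\mathcal H}{L\mathcal N(\mathcal N+\zeta^\top\mathcal H)},\qquad f-f_0=(a-a_0)\,\Pi\nabla\mathcal N+a\,\Pi\mathcal J^\top\zeta.$$
Both differences inherit the bounds on $\zeta$.

Since $\mu>-\kappa$, for small $\epsilon$ and very negative $\bar s$ we obtain
$$(f(s,v)-f(s,\tilde v))^\top(v-\tilde v)\le\mu\|v-\tilde v\|^2.$$
Grönwall's inequality gives (5). ∎

**Proof of Lemma 7.** Let $\pi_j$ be the solution with $\pi_j(-j)=0$. Apply (5) with $\tilde v=0$ and $\|f(u,0)\|\le Ce^{Lu}$. This gives $\|\pi_j(s)\|\le Ce^{Ls}/(L-\mu)$. After lowering $\bar s$, every $\pi_j$ stays in the $\epsilon/4$-ball up to $\bar s$.

For $j'>j$, another application of (5) gives
$$\|\pi_{j'}(s)-\pi_j(s)\|\le Ce^{\mu s}e^{-(L-\mu)j}.$$
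So $\pi_j$ converges locally uniformly to a solution $\pi=O(e^{Ls})$. Two such solutions differ at $s$ by at most $Ce^{\mu s}e^{(L-\mu)s_0}$, for every sufficiently negative $s_0$. Hence they coincide. ∎

**Proof of Lemma 8.** The rescaled curve $u_\delta(t)=\delta^{-1}\psi(\delta^{2-L}t,\delta w_0)$ solves
$$\dot u=\mathcal J(u)^\top z(\delta u)=\nabla\mathcal N(u)+O(\delta^L)$$
on bounded sets. By Grönwall's inequality,
$$u_\delta=\phi(\cdot,w_0)+O(\delta^L)\quad\text{on compact subintervals of the lifetime of }\phi.\tag{8}$$

The norm of $\phi$ crosses $e^{\tau_1}$ with positive derivative at some time $t_1$. So $\|u_\delta\|=e^{\tau_1}$ at a time $t_1+O(\delta^L)$. Undoing the scaling,
$$t_\delta(s_1)=\delta^{2-L}t_1+O(\delta^2),\qquad\|v_\delta(s_1)-\xi_\delta(s_1)\|=O(\delta^L)=O(e^{Ls_1}).$$
By (3), $T_\delta-\delta^{2-L}t_1$ is the integral in the statement.

Apply (5) with $\tilde v=\xi_\delta$, whose residual is $O(e^{Lu})$. Since $\mu<L$, we get $\|v_\delta-\xi_\delta\|\le Ce^{Ls}$ while $v_\delta$ stays in the $\epsilon$-ball. Taking $Ce^{L\bar s}<\epsilon/2$ prevents it from leaving before $\bar s$. ∎

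**Proof of Theorem 3.** By Lemma 14(iii), each positive KKT point with $\kappa<0$ has an open neighborhood in the sphere such that the points whose forward orbits stay in it form a null set. Countably many of these neighborhoods cover all such KKT points. Let $Z$ be the union of the corresponding null sets.

Let $\Phi_t$ be the gradient ascent flow of $\mathcal N$ on the sphere. If $w_0$ converges to one of these KKT points, then $\Phi_j(w_0)\in Z$ for some integer $j\geq0$. Each $\Phi_{-j}$ is Lipschitz, so $\bigcup_j\Phi_{-j}(Z)$ is null. By Lemma 1, every other $w_0\in\Omega$ converges to a positive KKT point with $\kappa\ge0$. ∎

The next lemma reduces Theorem 9 to an estimate at a single norm.

**Lemma 15.** *Fix $s<\bar s$. For small $\delta$,*
$$c\|v_\delta(s)-\pi(s)\|\le\mathcal E(\delta)\le C\|v_\delta(s)-\pi(s)\|.$$

**Proof.** Over bounded times, the flow of (1) is Lipschitz near any compact arc of $p$. The choice $T'=t_\delta(s)-t_p(s)=T_\delta+o(1)$ therefore gives the upper bound.

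For the lower bound, it suffices to consider shifts $T'$ for which $\eta:=\|\psi(T',\delta w_0)-p(0)\|$ tends to zero. The loss is nonincreasing along $\psi$ and strictly decreasing along $p$. Theorem 2 then forces $T'=T_\delta+o(1)$.

At time $T'+t_p(s)$, the trajectory is within $C\eta$ of $e^s\theta(\pi(s))$. This time is $t_\delta(s)+o(1)$, so the trajectory is then at $e^{\tilde s}\theta(v_\delta(\tilde s))$ for some $\tilde s$. Comparing norms and directions gives
$$|\tilde s-s|+\|v_\delta(\tilde s)-\pi(s)\|\le C\eta.$$
Since $v_\delta'$ is bounded, $\|v_\delta(s)-\pi(s)\|\le C\eta$. ∎

**Proof of Theorem 9.** (i) We may assume $0<\beta<\kappa$. Take $\mu=-\beta$, and apply (5) from $s_1$ with $\tilde v=\pi$. For fixed $s$ this gives $\|v_\delta(s)-\pi(s)\|\le C\delta^\beta$. Now use Lemma 15.

(ii) The first assertion follows from Lemma 14(i). For the rest, we use $\tilde v=\pi+\xi_\delta$ as an approximate solution of (4). Since $Df_0$ is $h$-Hölder and $f_0(0)=0$,
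$$\|f_0(\pi+\xi_\delta)-f_0(\pi)-f_0(\xi_\delta)\|\le C\|\pi\|^h\|\xi_\delta\|.$$
Combined with the Lipschitz bound on $f-f_0$, this shows that the residual of $\tilde v$ is at most $Ce^{hLs}\|\xi_\delta(s)\|$. The initial discrepancy at $s_1$ is $O(\delta^L)$. So (5) gives
$$\|v_\delta(s)-\pi(s)-\xi_\delta(s)\|\le Ce^{\mu s}\delta^{L-\mu}+C\int_{s_1}^se^{\mu(s-u)+hLu}\|\xi_\delta(u)\|\,du,\tag{9}$$
with $C$ independent of $s$ and $\delta$.

Suppose first that $\nu<\kappa+hL$. Choose $\mu>-\kappa$ and $\tilde\nu>\nu$ with $\mu+\tilde\nu<hL$. By Lemma 14(i),
$$\|\xi_\delta(u)\|\le Ce^{\tilde\nu(s-u)}\|\xi_\delta(s)\|\qquad(s_1\le u\le s).\tag{10}$$
The integral term in (9) is thus at most $Ce^{hLs}\|\xi_\delta(s)\|$. Fix $s<\bar s$ so negative that this is at most $\frac14\|\xi_\delta(s)\|$.

Taking $u=s_1$ in (10) gives $\|\xi_\delta(s)\|\ge c\delta^{\tilde\nu}$. Since $L-\mu>\tilde\nu$, the first term in (9) is $o(\|\xi_\delta(s)\|)$. Hence, for small $\delta$,
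$$\tfrac12\|\xi_\delta(s)\|\le\|v_\delta(s)-\pi(s)\|\le\tfrac32\|\xi_\delta(s)\|.$$
The derivative of $\ln\|\xi\|$ is bounded, so $\|\xi_\delta(s)\|=\Theta(\|\xi_\delta(0)\|)=\Theta(A(\delta))$. Lemma 15 completes this case.

Suppose instead that $\nu\ge\kappa+hL$. By Theorem 2 we may assume $0<\beta<\kappa+hL$. Choose $\mu>-\kappa$ with $\mu+\beta<hL$. Since $\beta<\nu$, we have $\|\xi_\delta(u)\|\le C\delta^\beta e^{-\beta u}$. Then (9) gives $\|v_\delta(s)-\pi(s)\|=O(\delta^\beta)$.

(iii) If $\nu>\kappa$, part (ii) gives $\mathcal E=o(\delta^\kappa)$. If $\nu=\kappa$, part (ii) and Lemma 14(ii) give $\mathcal E=\Theta(\delta^\kappa)$. The initial directions with $\nu>\kappa$ form a null set, by Lemma 14(iii) and the pullback argument in the proof of Theorem 3. ∎

## C. Proofs Omitted from Section 4

Since each $P_{i,S}$ is multilinear in the layers, $\mathcal D_i$ is $(L-1)$-homogeneous, and $G^\top w=L\mathcal H_i(w)$ for all $G\in\mathcal D_i(w)$. We also use three published facts.

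- **Chain rule** (Bolte and Pauwels, 2021). The map $\mathcal D_i$ is a semialgebraic conservative field for $\mathcal H_i$, and it contains the Clarke subdifferential. Along any absolutely continuous curve, at almost every time, $\frac d{dt}\mathcal H_i(w)=G^\top\dot w$ for all $G\in\mathcal D_i(w)$. In particular, (2) holds for (6).
- **Łojasiewicz inequality** (Bolte et al., 2007; Bolte and Pauwels, 2021). Let $F$ be locally Lipschitz and semialgebraic, with a semialgebraic conservative field. There is $\gamma\in(0,1/2]$ such that, for $w$ near $w_*$, every element $g$ of the field at $w$ satisfies $\|g\|\ge c|F(w)-F(w_*)|^{1-\gamma}$.
- **Closure** (Aubin and Cellina, 1984, Section 1.4). Suppose equi-Lipschitz curves converge uniformly and solve $\dot w\in\sum_i\zeta_i(t)\mathcal D_i(w)$, with continuous coefficients $\zeta_i$ that also converge uniformly. Then the limit solves the limiting inclusion.

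**Lemma 16.** *Let $w_*$ be a positive local maximizer, and put $E(\theta)=\mathcal N_*-\mathcal N(\theta)$. There are a neighborhood $U$ of $w_*$ in the sphere and $\bar s<0$ with the following property. Along any gradient flow $w=e^s\theta$, while $\theta\in U$ and $s\le\bar s$, the variable $s$ increases and*
$$\|\theta(s)-\theta(s_0)\|\le CE(\theta(s_0))^\gamma+Ce^{2L\gamma s}\qquad(s_0\le s).\tag{11}$$
*If $\theta(s)\to w_*$ as $s\to-\infty$, then $\|\theta(s)-w_*\|\le Ce^{Ls}$.*

**Proof.** Choose $U$ and $\bar s$ so that $E\ge0$ and $\omega:=Lz^\top\mathcal H(\theta)$ lies in $[\frac45L\mathcal N_*,2L\mathcal N_*]$. Then $\dot s=e^{(L-2)s}\omega>0$. For almost every $s$ there are $G_i\in\mathcal D_i(\theta)$ such that
$$\theta'=\frac{g+\zeta}\omega,\qquad g=\sum_i\tilde y_iG_i-L\mathcal N(\theta)\theta,\qquad\|\zeta\|\le Ce^{Ls}.$$
The chain rule gives $-E'=g^\top\theta'=(\|g\|^2+\|g+\zeta\|^2-\|\zeta\|^2)/(2\omega)$. Therefore
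$$E'\le-c(\|g\|^2+\|\theta'\|^2)+Ce^{2Ls}.\tag{12}$$
The Łojasiewicz inequality for $\mathcal N(w)/\|w\|^L$ gives $\|g\|\ge cE^{1-\gamma}$, after shrinking $U$.

Let $s_2$ be the first value of $s\ge s_0$, if any, with $E\le e^{2Ls}$. Before $s_2$, inequality (12) implies
$$(E^\gamma)'\le-c\|\theta'\|+Ce^{2L\gamma s}.$$
So the length of this part of the curve obeys the bound in (11).

After $s_2$, integrate (12) and use $E\ge0$ to get $\int_{s_2}^s\|\theta'\|^2\le Ce^{2Ls}$. Apply Cauchy–Schwarz on the intervals $[s-j-1,s-j]\cap[s_2,s]$, and sum over $j\ge0$. This gives $\int_{s_2}^s\|\theta'\|\le Ce^{Ls}$, and (11) follows.

If $\theta\to w_*$ as $s\to-\infty$, then $E\to0$. The last argument then applies with $s_2=-\infty$ and gives the final claim. ∎

The next lemma controls the directions in which the network is not smooth. Its proof gives weight two to the kink directions and weight one to the dead weights.

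**Lemma 17.** *Let $w_*$ be regular.*

*(i) There is an $L$-homogeneous polynomial map $\overline{\mathcal H}$ on $M$ such that, for $m\in M$ near $w_*$, we have $\mathcal H_i(m)=\overline{\mathcal H}_i(m)$, and the projection of $\mathcal D_i(m)$ onto $M$ is $\{\nabla\overline{\mathcal H}_i(m)\}$.*

*(ii) Write $w=m+b+d\in M\oplus B\oplus D$. For $(w,z)$ near $(w_*,\tilde y)$ and all $G_i\in\mathcal D_i(w)$,*
$$\sum_iz_iG_i^\top(2b+d)\le2L\mathcal N_*\|d\|^2.$$

**Proof.** (i) Let $S$ be admissible at $(w,x_i)$ for some $w$ near $w_*$. We claim that the restriction of $P_{i,S}$ to $M$ does not depend on $S$ or $w$.

On $M$, the gates of dead neurons multiply zero. So do the gates of live first-layer neurons whose preactivation vanishes at $w_*$. All other first-layer gates are the same as at $w_*$. If $\sigma(\overline W_1x_i)=0$, those gates vanish, and the restriction is zero. Otherwise, (R1) fixes all the remaining live gates. Call the common restriction $\overline{\mathcal H}_i$. Part (i) follows.

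(ii) For such $S$, put
$$Q_{i,S}=P_{i,S}(m+b+d)-\overline{\mathcal H}_i(m),\qquad\varrho^2=\|b\|+\|d\|^2.$$
Expand $P_{i,S}$ as a sum over paths from input to output. A path that uses one weight in $D$ passes through a dead neuron, so it uses at least two. Thus, for arbitrary gates and on any bounded set,
$$\|\nabla_dP_{i,S}\|\le C\|d\|.\tag{13}$$

Give $b$ weight two and $d$ weight one. Each monomial of $Q_{i,S}$ has some weight $j\ge2$ and is $O(\varrho^j)$. Differentiation in the direction $2b+d$ multiplies it by $j$. Hence
$$|Q_{i,S}|+\|\nabla_mQ_{i,S}\|\le C\varrho^2,\qquad G_i^\top(2b+d)=2\big(\mathcal H_i(w)-\overline{\mathcal H}_i(m)\big)+O(\varrho^3).$$
By the chain rule along the segment from $m$ to $w_*$, replacing $m$ by $w_*$ changes $\mathcal H_i(m+b+d)-\overline{\mathcal H}_i(m)$ by at most $C\|m-w_*\|\varrho^2$. Writing $\Gamma=\mathcal N(w_*+b+d)-\mathcal N_*$, we obtain
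$$\sum_iz_iG_i^\top(2b+d)=2\Gamma+o(\varrho^2)\qquad\text{as }(w,z)\to(w_*,\tilde y).\tag{14}$$

We bound $\Gamma$ in two ways. Local maximality and homogeneity give
$$\Gamma\le\mathcal N_*\big[(1+\|b\|^2+\|d\|^2)^{L/2}-1\big]=\tfrac12L\mathcal N_*\|d\|^2+O(\varrho^4).$$
On the other hand, (R2) and (13) give $\Gamma\le-c\|b\|+C\|d\|^2$. Take a convex combination with a small fixed weight on the second bound. For small $\varrho$ this yields
$$\Gamma\le\tfrac34L\mathcal N_*\|d\|^2-c\|b\|.$$
Substituting in (14) absorbs the error term and proves (ii). ∎

**Proof of Theorem 13.** Shrink $U$ and lower $\bar s$ so that Lemmata 16 and 17 both apply. Lower $\bar s$ further so that $U$ contains all unit vectors within $2Ce^{2L\gamma\bar s}$ of $w_*$, with $C$ as in (11). Put $r_0=e^{\bar s}$, and take any sequence $\delta\to0$.

*Step 1: the flow reaches norm $r_0$.* The rescaled curves $\delta^{-1}w_\delta(\delta^{2-L}t)$ are equi-Lipschitz until they leave any fixed ball. By the Arzelà–Ascoli theorem, a diagonal argument and closure, a subsequence converges to a maximal NCF flow from $w_0$, locally uniformly on its lifetime.

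That flow converges in direction to $w_*$. So, along the subsequence, there are times $t^0_\delta$ with
$$\sup_{t\le t_\delta^0}\|w_\delta(t)\|\to0,\qquad \frac{w_\delta(t_\delta^0)}{\|w_\delta(t_\delta^0)\|}\to w_*.$$
By (11), the direction then stays in $U$ while the norm increases to $r_0$. On this interval,
$$\|\theta(s)-w_*\|\le o(1)+Ce^{2L\gamma s}.\tag{15}$$
Also $\widehat T_\delta-t^0_\delta\to\infty$, since $\dot s$ is bounded.

*Step 2: limits are tangent to $w_*$.* By (2), the curves $w_\delta(\cdot+\widehat T_\delta)$ are uniformly bounded on compact time intervals. A further subsequence converges locally uniformly to a gradient flow $q$ on $\mathbb R$.

For $t\le0$, the bounds on $\dot s$ and (15) pass to the limit. So $q(t)\ne0$, its norm increases from $0$ to $r_0$, and its direction tends to $w_*$ as $t\to-\infty$. The last part of Lemma 16 gives
$$\big\|q/\|q\|-w_*\big\|\le C\|q\|^L.\tag{16}$$

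*Step 3: limits lie in $M$ for $t\le0$.* Put $V=\|q_B\|^2+\frac12\|q_D\|^2$, where $q_B$ is the projection onto $B$. Apply Lemma 17(ii) at $q/\|q\|$ and use homogeneity. This gives
$$\dot V\le2L\mathcal N_*\|q\|^{L-2}\|q_D\|^2\le4L\mathcal N_*\|q\|^{L-2}V.$$
Since $\dot s\ge\frac45L\mathcal N_*\|q\|^{L-2}$, we have $V'\le5V$. On the other hand, (16) and $w_*\in M$ give $V(s)\le Ce^{(2L+2)s}$. As $2L+2>5$,
$$V(s)\le Ce^{5(s-s_0)}e^{(2L+2)s_0}\to0\qquad(s_0\to-\infty).$$
Thus $q(t)\in M$ for all $t\le0$.

*Step 4: the limit is unique for $t\le0$.* There we have $\dot q\in M$ almost everywhere. By Lemma 17(i), $q$ solves the gradient flow of the polynomial network $\overline{\mathcal H}$ on $M$. For this network $w_*$ is a positive local maximizer, so $\kappa\ge0$.

By (16) and Theorem 2(i), $q$ is determined up to time translation. The translation is fixed by the condition that $q$ first reaches norm $r_0$ at time zero. Call the resulting curve $p$. It does not depend on the subsequence, on $w_0$, or on the chosen flows.

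Since the sequence was arbitrary, $\widehat T_\delta$ exists for all small $\delta$, and the whole family converges to $p$ locally uniformly on $(-\infty,0]$. As in Theorem 2, all the curves are uniformly small at very negative times. This proves (i).

*Step 5: sparsity.* By (13), every limit $q$ satisfies $\|\dot q_D\|\le C\|q_D\|$ on $[0,T]$. Since $q_D(0)=0$, it follows that $q_D\equiv0$. Together with (i), this proves (ii). ∎

**Proof of Proposition 12.** At a point of the form (7), each live neuron beyond the first hidden layer has a preactivation that is a positive multiple of $\sigma(u^\top x_i)$. So (R1) holds.

For (R2), let $I_+$ and $I_0$ be the sets of indices with $u^\top x_i>0$ and $u^\top x_i=0$. On $B_0=\operatorname{span}\{x_i:i\in I_0\}$, define
$$F(b)=\pm\Big(\sum_{i\in I_+}\tilde y_i\,x_i^\top b+\sum_{i\in I_0}\tilde y_i\,\sigma(x_i^\top b)\Big),$$
with the sign in (7). All later ReLUs act on nonnegative vectors. Hence, for small $b\in B$ with rows $b_j$,
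$$\mathcal N(w_*+b)-\mathcal N_*=L^{-(L-1)/2}\sum_ja_{1,j}F(b_j).$$
Local maximality bounds the left side above by $O(\|b\|^2)$, so $F\le0$ on $B_0$.

The hyperplanes $x_i^\perp$, $i\in I_0$, cut $B_0$ into pointed polyhedral cones, and $F$ is linear on each of them. Thus (R2) holds unless $F$ vanishes on an extreme ray of one of these cones. There are finitely many such rays, and they depend only on $(x_i)_{i\in I_0}$.

Since $\mathcal N_*>0$, some $j\in I_+$ has $\tilde y_j\neq0$. Fix the index sets and all inputs except $x_j$. The vanishing of $F$ on a given ray then confines $x_j$ to an affine hyperplane. Fubini's theorem and a finite union over the index sets complete the proof. ∎

## D. Additional Results

In both counterexamples, the inputs are the two standard basis vectors of $\mathbb R^2$, and $\mathcal H(x;w)=x^\top(\mathcal H_1(w),\mathcal H_2(w))$. The labels are $(1,0)$, and $\ell(\hat y,y)=\frac12(\hat y-y)^2$. Thus $\mathcal N=\mathcal H_1$.

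**Proof of Proposition 5(i).** Put $\lambda=1-\kappa\ge L+1$, and let
$$\mathcal H_1=\frac{w_1^L}L+\frac\lambda2w_1^{L-2}w_2^2,\qquad\mathcal H_2=w_3^{L-1}(w_3-w_2).$$
At $w_*=(1,0,0)$ we have $\Lambda=\operatorname{diag}(1-\lambda,1)$, so the curvature is $\kappa$. Along the NCF flow from $(1,0,1)$ only $w_1$ moves, and it tends to infinity. Hence $w_0=(1,0,1)/\sqrt2$ lies in $\mathcal S(w_*)$.

The first axis is invariant under (1), and on it $\dot w_1=w_1^{L-1}(1-w_1^L/L)$. The reciprocal of this speed differs from $w_1^{1-L}$ by a function that is integrable at zero. By separation of variables, $p$ exists, and $p(0)=(p_1,0,0)$ with $0<p_1<L^{1/L}$.

After rescaling $\delta$, start gradient flow at $(\delta,0,\delta)$. With $\rho=1-\mathcal H_1$,
$$\begin{aligned}
\tfrac d{dt}w_1^2&=\rho\,w_1^{L-2}\big(2w_1^2+\lambda(L-2)w_2^2\big),\\
\dot w_2&=\big(\lambda\rho\,w_1^{L-2}-w_3^{2L-2}\big)w_2+w_3^{2L-1},\\
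\dot w_3&=w_3^{2L-3}(w_2-w_3)\big(Lw_3-(L-1)w_2\big).
\end{aligned}$$
The last equation gives $w_3>0$ and, by maximizing over $w_2$, also $\dot w_3\le w_3^{2L-1}$. Consequently, on $[0,\delta^{1-L}]$ and for small $\delta$,
$$w_3\le2\delta,\qquad w_2\ge0,\qquad\int w_3^{2L-2}\,dt\le\ln2.$$
On the same interval, (2) gives $w_2=O(\delta^{(1-L)/2})$, so $\mathcal H_2=o(1)$.

Fix $\rho_0\in(0,1-p_1^L/L)$, and let $t_2$ be the first time at which $\rho=\rho_0$. Before $t_2$ we have $\dot w_1\ge\rho_0w_1^{L-1}$ and $w_1^L\le L$. Hence $t_2=O(\delta^{2-L}\ln(1/\delta))$, which is less than $\delta^{1-L}$. From $t_2$ on, the loss is at most $\rho_0^2/2+o(1)$. This is below $\mathcal L(p(0))$ by a fixed amount, so this part of the trajectory stays away from $p(0)$.

Let $t_1=\eta\delta^{2-L}$, with $\eta>0$ small and fixed. By (8), on $[0,t_1]$ we have $w=O(\delta)$ and $w_3\ge\delta/2$. So this part also stays away from $p(0)$, and $w_2(t_1)\ge c\delta^{L+1}$.

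It remains to treat $[t_1,t_2]$. Use the time variable $\tau=\int_0^t\rho\,w_1^{L-2}$, which is increasing on $[0,t_2]$ and satisfies $\tau(t_1)=O(1)$. The equation for $w_2$ gives
$$w_2(\tau)\ge\tfrac12e^{\lambda(\tau-\tau_0)}w_2(\tau_0)\qquad(0\le\tau_0\le\tau).\tag{17}$$
Since $\lambda\ge L+1$, it follows that $w_2\ge c\delta^{L+1}e^{\lambda\tau}\ge c(\delta e^\tau)^\lambda$ on $[t_1,t_2]$. Solving the equation for $w_1^2$ and using (17) again,
$$w_1^2=\delta^2e^{2\tau}+\lambda(L-2)\int_0^\tau e^{2(\tau-\tau_0)}w_2(\tau_0)^2\,d\tau_0\le C\big(w_2^{2/\lambda}+w_2^2\big).$$
This inequality excludes a fixed neighborhood of $(p_1,0,0)$. ∎

**Proof of Proposition 5(ii).** Take
$$\mathcal H_1=\tfrac12w_1^2+2\max(w_2,0)^2,\qquad\mathcal H_2=w_1(w_1-w_2),\qquad w_*=(1,0).$$
The stable set contains all unit vectors with $w_1>0>w_2$.

Suppose a solution of (1) tends to the origin as $t\to-\infty$, with direction tending to $w_*$. For very negative $t$, the equations give
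$$\frac{dw_2}{d\ln w_1}=(4+o(1))\max(w_2,0)+(1+o(1))w_1^3\ \ge\ 3\max(w_2,0)+\tfrac12w_1^3.$$
Since $w_2$ increases from the limit $0$, it is positive. The derivative of $w_2/w_1^3$ with respect to $\ln w_1$ is then at least $1/2$. So $w_2/w_1^3\to-\infty$ as $w_1\to0$, which contradicts $w_2>0$. ∎

**An open set covered by Theorem 13.** Suppose $\tilde y_i>0$ and $x_i^\top x_j>0$ for all $i,j$, and put $\bar x=\sum_i\tilde y_ix_i$. Select a nonempty set of neurons in each hidden layer, and regard the output as selected. Consider the open set of weights with the following two properties.

- First-layer preactivations are positive on all inputs for selected neurons, and negative on all inputs for the others.
- Weights leaving a selected neuron are positive if they enter a selected neuron, and negative otherwise.

The NCF flow preserves these signs and freezes all weights of unselected neurons. It is therefore unique, and on the selected neurons it is the NCF flow of a linear network with $\mathcal N>0$. By Lemma 1, it converges in direction to a positive KKT point of $W_L\cdots W_1\bar x$. The KKT equations give the form (7), with $u=\bar x/\|\bar x\|$ and the plus sign.

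This limit is a global maximizer of the ReLU NCF. To see this, note that replacing $W_2,\dots,W_L$ by their entrywise absolute values cannot decrease $\mathcal N$. Also, $\sum_i\tilde y_i\sigma(v^\top x_i)\le\|\bar x\|\|v\|$ for every $v$, because the inputs are positively correlated. Hence, on the sphere,
$$\mathcal N\le\|\bar x\|\prod_l\|W_l\|_F\le L^{-L/2}\|\bar x\|,$$
and the limit attains this value. It is regular, because (R1) holds and $B=\{0\}$. All unselected neurons are dead in it.
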